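\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\new}{new}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\OPT}{OPT}

\title{Solving Sparse Linear Programs to Polynomial Accuracy\\ in Nearly Quadratically Many Bit Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized algorithm that solves $\min_{Ax=b,x\ge0}c^\top x$, with $n$ variables and $d\le n$ constraints, using
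\[
\wt O\big(d\cdot(\nnz(A)+n)\cdot L^2\big)
\]
expected \emph{bit} operations, where $L=\log(nUR/\delta)$. Here the data are integers of magnitude at most $U$, some optimal solution has norm at most $R$, and $\delta$ is the additive error allowed in the objective and in the equations. Nothing is assumed about the condition number or the sparsity pattern. When $\nnz(A)=O(n)$ and $L=O(\log n)$, the bound is $\wt O(n^2)$. Fast matrix multiplication is not used.

For arbitrary $A$, the same method reduces the problem to $\wt O(L)$ exactly solved integer linear systems, each with one right-hand side, and $\wt O(n^2L^2)$ further bit operations.

There are two ingredients:
\begin{itemize}
\item We store an approximate inverse as a matrix of logarithmic rank modulo one large integer.
\item We decrease the duality gap by a constant factor with $\wt O(n)$ coordinate updates and queries to one fixed linear map.
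\end{itemize}
\end{abstract}

\section{Introduction}

Is a linear program harder to solve than a linear system? Cohen, Lee and Song \cite{cls19} showed that a linear program with $n$ variables can be solved to high accuracy in about $n^\omega$ arithmetic operations, for the then current value of the matrix multiplication exponent $\omega$. After improvements in \cite{b20,jswz21}, Jiang, Kyng and Z\"ocklein \cite{jkz26} proved this for every value of $\omega$. A recent preprint \cite{o26} gives $\omega\le9/4$.

These results reduce linear programming to matrix multiplication and inversion. A single linear system can be much cheaper than that. If the matrix has $m$ nonzero entries, conjugate gradient takes $O(mn)$ operations. This count assumes exact arithmetic, and it took a long time to approach it with numbers of bounded length. For polynomially conditioned sparse systems, Peng and Vempala \cite{pv21} first went below the matrix multiplication bound of the day, and Kelner \cite{k26} recently reached $\wt O(mn)$ bit operations. Calling such a solver in each of the $\sqrt n$ iterations of a central path method costs $mn^{1.5}$, which is worse than ignoring the sparsity.

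We show that the whole linear program can be solved to polynomial accuracy in $\wt O(mn)$ bit operations, when $m\ge n$ and the data and an optimal solution are polynomially bounded. For $m=O(n)$ this replaces $n^{\omega}$ arithmetic operations by $\wt O(n^2)$ bit operations, and matches the best bound we know for one general sparse system. The proof also gives a reduction that does not mention matrix multiplication: up to polylogarithmic factors, linear programming at this accuracy costs no more than solving one integer linear system exactly.

The starting point is an observation in \cite{cls19}: only about $n$ coordinate updates are needed to halve the duality gap. We would like to pay $\wt O(n)$ for each of them, but we cannot afford to write down the inverse that they act on. Instead we use the exact solutions of a few linear systems. Such a solution has about $n^2$ bits, which is as many as a low precision inverse. After a small random perturbation of the matrix, logarithmically many exact solutions determine the inverse, and each of its entries can be recovered with logarithmically many modular multiplications.

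\subsection{Related Work}

For $d\ll n$, linear programs can be solved in about $\sqrt d\,\nnz(A)+d^{2.5}$ \cite{ls15} or $nd+d^{2.5}$ \cite{bll21} arithmetic operations, and faster algorithms are known for small treewidth \cite{dly21}. Ghadiri, Peng and Vempala \cite{gpv23} studied the bit complexity of inverse maintenance, and used sparse linear solvers to speed up $p$-norm regression.

The closest work on the optimization side is \cite{jkz26}. From it we take the formulation of a long step as a fixed point equation, the co-coercivity argument, and the use of coordinate mirror descent. That method takes $\wt O(n^2)$ coordinate steps on an explicit dense matrix, and we need $\wt O(n)$. Our iterates lie in a wide neighborhood of the central path, as in \cite{kmy89,az05}. Finding large coordinates by sketching is standard in this area \cite{blss20,dly21}.

On the algebraic side, we use Dixon's lifting \cite{d82}. The low rank structure of an integer inverse modulo $1$ is the basis of Storjohann's outer product adjoint formula \cite{s15}. Reading a determinant from the denominators of solutions, and controlling invariant factors by a random perturbation, appear in \cite{abm99,egv00}. Our Lemma~\ref{lem:lift} yields an $\wt O(mn)$ solver for a single system. That bound is due to Kelner \cite{k26}, and we claim no novelty for it. What we add is fast access to all entries of the inverse, and its use for linear programming.

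\section{Results and Techniques}

\begin{theorem}[Main result]\label{thm:main}
Let $A\in\Z^{d\times n}$, $b\in\Z^d$ and $c\in\Z^n$ have entries of magnitude at most $U$, where $d\le n$. Suppose we are given $R\ge1$ such that $\OPT=\min_{Ax=b,x\ge0}c^\top x$ is attained at a point with $\|x\|_2\le R$. Let $0<\delta\le1$ and $L=\log(nUR/\delta)$.

There is a randomized algorithm that outputs a rational $x\ge0$ with
\[
c^\top x\le\OPT+\delta\quad\text{and}\quad\|Ax-b\|_1\le\delta
\]
using $\wt O(d\cdot(\nnz(A)+n)\cdot L^2)$ expected bit operations. The output is always correct.
\end{theorem}

Throughout, $\wt O$ hides powers of $\log(nL)$ only.

\begin{theorem}[Reduction to linear systems]\label{thm:reduction}
Under the same assumptions, the same output can be computed with, in expectation, $\wt O(n^2L^2)$ bit operations and $\wt O(L)$ calls to a linear system solver. Each call supplies a nonsingular integer matrix of order $O(n)$ with $O(L)$-bit entries and one $0/1$ right-hand side, and receives the exact solution as reduced fractions.
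\end{theorem}

\begin{corollary}[Quadratic programs]\label{cor:qp}
Theorem~\ref{thm:main} holds for the objective $\frac12x^\top Qx+c^\top x$, where $Q$ is a symmetric positive semidefinite integer matrix with entries of magnitude at most $U$. The bound becomes $\wt O(n\cdot(\nnz(A)+\nnz(Q)+n)\cdot L^2)$.
\end{corollary}

As in \cite{cls19}, the equations are satisfied only approximately. For $d=\Theta(n)$ and $L=O(\log n)$, Theorem~\ref{thm:main} beats $n^\omega$ when $\nnz(A)$ is polynomially smaller than $n^{\omega-1}$. It gives nothing new for general dense matrices. It uses $A$ only through exact products with $O(L)$-bit vectors, so it also applies to structured matrices, such as integer Toeplitz matrices, with $n$ in place of $\nnz(A)$.

Theorem~\ref{thm:reduction} needs the systems to be solved exactly, and its remaining work is sequential. It therefore says nothing about parallel depth, or about the number of approximate Newton steps.

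\subsection{Central Path Method}

We move the equations into the objective as a quadratic penalty. The problem becomes that of finding $x>0$ with $s=Mx+q>0$ and $x^\top s$ small, for a positive definite matrix $M$. Every step can be written as
\begin{equation}\label{eq:step}
x^{\new}=x\Big(1+\frac{z+t}4\Big),\qquad s^{\new}=s\Big(1+\frac{z-t}4\Big),\qquad t=Hz,
\end{equation}
where $z$ is free and $H$ is a matrix of norm at most $1$ in a suitable weighted norm. For both factors to stay positive, $z_i$ must grow like $|t_i|$. Following \cite{jkz26}, we fix a function $g$ of this growth and a small vector $\gamma\ge0$, and solve
\begin{equation}\label{eq:fixed}
t=H(g(t)-\gamma).
\end{equation}
The solution has $\|t\|_1=O(n)$. A coordinate method has to visit coordinate $i$ about $1/(1-|g'(t_i)|)$ times. If the new point is required to lie on the central path, then $g$ is a hyperbola, this number is about $t_i^2$, and the total can be $n^2$.

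We only require that no product $x_is_i$ is much smaller than the average. This leaves room to bend the hyperbola by a logarithm:
\begin{equation}\label{eq:g}
g(t)=\rho-1-\epsilon\log\rho,\qquad \rho=\sqrt{1+t^2},\qquad\epsilon=1/\lceil10\log n\rceil.
\end{equation}
Now coordinate $i$ needs about $(1+|t_i|)/\epsilon$ visits, and the total is $\wt O(n)$.

\subsection{Solution Maintenance via Residues}

To run this method, we must change entries of $z$ and read entries of $Hz$. The matrix $H$ involves the inverse of a $d\times d$ matrix $K$. After scaling, $K$ is integral, and we replace it by
\[
N=2^{12\ell}K+2^{\ell}\cdot(\text{random Toeplitz}+\text{random diagonal})+I,\qquad\ell=\Theta(L).
\]
Each term has a separate purpose. The last one makes $N\equiv I\pmod{2^\ell}$, so each base $2^\ell$ digit of an exact solution costs one matrix-vector product. The middle one makes $N$ have rank at least $d-1$ modulo every prime. As a result,
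\[
N^{-1}\equiv VW^\top/\Delta\pmod1,\qquad\Delta=|\det N|,
\]
where the integer matrices $V$ and $W$ have logarithmically many columns, and each column comes from one exact solution. The first term makes $N^{-1}$ nearly proportional to $K^{-1}$, and so small that it is determined by its value modulo $1$.

For a changing right-hand side $z$, it is therefore enough to store $W^\top z\bmod\Delta$. An update or a query takes a few multiplications of $O(dL)$-bit integers.

\section{Notations}

We assume that $n$ exceeds a large absolute constant, adding unused variables if necessary. Logarithms are natural. Bit operations are counted on a random access machine with logarithmic cost. Products and scalar functions of vectors are taken coordinate-wise. We write $X=\diag(x)$ and $S=\diag(s)$, and $\|\cdot\|_2$ is the operator norm when applied to a matrix.

\begin{fact}[\cite{gg13,wp03}]\label{fact:integer}
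Multiplication, division and the extended gcd of $j$-bit integers take $j\log^{O(1)}j$ bit operations. The same bound holds for recovering a fraction from its residue modulo $2^j$, if its denominator is odd and its numerator and denominator have magnitude less than $2^{(j-1)/2}$.
\end{fact}

\begin{fact}[\cite{a03}]\label{fact:jl}
Let $\Pi$ be a uniformly random $\pm1$ matrix with $j=\Theta(\log n)$ rows, for a large enough constant. For each fixed $v$, we have $\frac12\|v\|_2\le\|\Pi v\|_2/\sqrt j\le2\|v\|_2$ with probability at least $1-n^{-10}$.
\end{fact}

\begin{fact}[Jacobi]\label{fact:jacobi}
Each $2\times2$ minor of the adjugate of a $k\times k$ matrix $N$ equals $\pm\det N$ times a minor of $N$ of order $k-2$.
\end{fact}

\section{Long Step Stochastic Method}\label{sec:ipm}

\subsection{Proof Outline}

By Lemma~\ref{lem:penalty}, it suffices to solve, within additive error $1$, a problem
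\begin{equation}\label{eq:qp}
\min_{x\ge0}\ \tfrac12x^\top Mx+q^\top x,\qquad M=I+CB.
\end{equation}
Here $B\in\Z^{d\times n}$, $C\in\Z^{n\times d}$ and $q\in\Z^n$ have entries of magnitude $2^{O(L)}$, the matrix $CB$ is symmetric positive semidefinite, and $B1_n=0$. In this section, $d\le n$ are the dimensions of this problem.

Given $x$, let $s=Mx+q$, $\mu=x^\top s/n$ and $w=xs/\mu$. We call $x$ \emph{balanced} if $x,s>0$ and $w_i\ge1/4$ for all $i$. Algorithm~\ref{alg:main} moves from one balanced point to another using Algorithm~\ref{alg:step}. We first show that the solution of \eqref{eq:fixed} gives a good step. We then show that the stochastic steps converge to this solution, and finally bound their cost.

The parameters are as follows. We set $\gamma_i=1/10$ if $w_i\ge1/2$, and $\gamma_i=0$ otherwise. We choose powers of two $\Lambda\in[3000n\log n,6000n\log n]$ and $\kappa\in[n^{-20}/2,n^{-20}]$, and let $T=\lceil240\Lambda\log n/\epsilon\rceil=O(n\log^3n)$. The integer $\ell=\Theta(L)$ has a sufficiently large constant. The constants in the bounds $2^{O(L)}$ below do not depend on it.

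\begin{algorithm}[t]\caption{One long step}\label{alg:step}
\begin{algorithmic}[1]
\Procedure{LongStep}{$x$}
\State Write $H=\diag(h)+YK^{-1}Z$ \Comment{Lemma~\ref{lem:formula}}
\State Round the diagonal matrices that define $Y,K,Z$ to multiples of $2^{-\ell}$
\State $\textsc{Initialize}(Y,K,Z)$ \Comment{Theorem~\ref{thm:ds}; it maintains $y=\wt P\wh z$}
\State $u\gets0$, $\wh t\gets0$, $\wh z\gets-\gamma$ rounded to $\kappa\Z^n$; load $\wh z$ using \textsc{Update}
\For{$j=1,\dots,T$}
\State Draw $\lambda$ uniformly from $\{1,\dots,\Lambda\}$
\State $\mathcal I\gets\{i:3+|\wh t_i|\ge\lambda\}\cup\textsc{Large}(\lambda)$
\State $y_i\gets\textsc{Query}(i)$ for all $i\in\mathcal I$
\For{$i\in\mathcal I$}
\State $r_i\gets\lfloor\max(3+|\wh t_i|,|y_i|)\rfloor$, \ $\wh F_i\gets\wh t_i-h_i\wh z_i-y_i$
\State $u_i\gets u_i-\wh F_i/(6r_i)$, rounded to $\kappa\Z$
\State Set $\wh t_i,\wh z_i\in\kappa\Z$ within $\kappa$ of $\sinh u_i$ and $g(\sinh u_i)-\gamma_i$
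\State $\textsc{Update}(i,\wh z_i)$
\EndFor
\EndFor
\State Query all of $y$, and \Return $x(1+(\wh z+h\wh z+y)/4)$, rounded to $2^{-\ell}\Z^n$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]\caption{The outer loop}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Main}{$B,C,q$}
\State $x\gets(2\|q\|_\infty+2)1_n$
\While{$x^\top s>1$}
\State $x^{\new}\gets\textsc{LongStep}(x)$, abandoning the call if it exceeds the budget in Lemma~\ref{lem:cost}
\State \textbf{if} the call returned a balanced point with $\mu^{\new}\le0.99\mu$ \textbf{then} $x\gets x^{\new}$
\EndWhile
\State \Return $x$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{ass}
The input $x\in2^{-\ell}\Z^n$ of \textsc{LongStep} is balanced, and $1<x^\top s\le2^{O(L)}$.
\end{assumption}

We make this assumption until Section~\ref{sec:mainproof}, where it is verified. Since $x^\top s\ge\|x\|_2^2-\|q\|_2\|x\|_2$, it implies $x_i,s_i\le2^{O(L)}$. Since $x_is_i\ge1/(4n)$, it also implies $x_i,s_i\ge2^{-O(L)}$.

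Let $\langle v,v'\rangle_w=\sum_iw_iv_iv_i'$, with norm $\|\cdot\|_w$. From $w_i\ge1/4$ and $\sum_iw_i=n$, we get
\begin{equation}\label{eq:norms}
\|v\|_\infty\le2\|v\|_w,\qquad\|v\|_w\le\sqrt n\|v\|_\infty,\qquad\|v\|_w\le2\sum_iw_i|v_i|.
\end{equation}

\subsection{Bounding the exact step}

\begin{lemma}\label{lem:formula}
Let $G=(X^{-1}S+M)^{-1}$ and $H=2X^{-1}GS-I$.
\begin{enumerate}
\item For every $z$, the vectors in \eqref{eq:step} satisfy $s^{\new}=Mx^{\new}+q$, and $\|Hz\|_w\le\|z\|_w$.
\item Let $E=X(X+S)^{-1}$. Then $H=\diag(h)+YK^{-1}Z$ for each of the following choices:
\begin{align*}
\text{(a)}\quad&h=\tfrac{s-x}{s+x},&&Y=-2(X+S)^{-1}C,&&K=I+BEC,&&Z=B(ES);\\
\text{(b)}\quad&h=-1_n,&&Y=\begin{bmatrix}2X^{-1}&0\end{bmatrix},&&K=\begin{bmatrix}E^{-1}&C\\B&-I\end{bmatrix},&&Z=\begin{bmatrix}S\\0\end{bmatrix}.
\end{align*}
In both cases $\|h\|_\infty\le1$, and $Y,K,K^{-1},Z$ have norm $2^{O(L)}$.
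\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Part 1.} Let $\delta_x=x(z+Hz)/4=\frac12GSz$ and $\delta_s=M\delta_x$. The definition of $G$ gives $\delta_x/x+\delta_s/s=z/2$. Hence $\delta_s=s(z-Hz)/4$, and
\[
\|z\|_w^2-\|Hz\|_w^2=16\langle\delta_x/x,\delta_s/s\rangle_w=16\,\delta_x^\top M\delta_x/\mu\ge0.
\]

\textbf{Part 2.} We have $G=(E^{-1}+CB)^{-1}$ and $\|G\|_2\le1$. In case (a), the Woodbury identity gives $K^{-1}=I-BGC$ and $G=E-ECK^{-1}BE$. In case (b), direct multiplication shows that
$K^{-1}=\left[\begin{smallmatrix}G&GC\\BG&BGC-I\end{smallmatrix}\right]$. The claims follow.
\end{proof}

Let $P=YK^{-1}Z$, before rounding. By Part 2, the rounding in Algorithm~\ref{alg:step} changes this product by at most $2^{O(L)-\ell}$ in norm, and the rounded matrices meet the conditions of Theorem~\ref{thm:ds}. So, if \textsc{Initialize} succeeds, the matrix $\wt P$ that it represents satisfies
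\begin{equation}\label{eq:Perror}
\|\wt P-P\|_2\le2^{O(L)-\ell}.
\end{equation}

\begin{lemma}[Properties of $g$]\label{lem:g}
Let $t=\sinh u$, so that $\rho=\cosh u$.
\begin{enumerate}
\item $0.9(\rho-1)\le g(t)\le\rho-1$ and $t^2-g(t)^2\ge2(\rho-1)$.
\item If $\rho\le n$, then $g(t)\ge|t|-1.1$ and $t^2-g(t)^2\le2.2(\rho-1)$.
\item If $t'=\sinh u'$, then $(t-t')^2-(g(t)-g(t'))^2\ge\epsilon(t-t')(u-u')\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a=\rho-1$ and $\eta=\epsilon\log\rho$. Then $0\le\eta\le0.1a$, $g=a-\eta$ and $t^2-g^2=2a+2a\eta-\eta^2$. If $\rho\le n$, then $\eta\le0.1$. This gives Parts 1 and 2.

For Part 3, note that $|g'(t)|=\frac{|t|}\rho(1-\frac\epsilon\rho)\le1-\epsilon\frac{du}{dt}$. Integrating gives $|g(t)-g(t')|\le|t-t'|-\epsilon|u-u'|$. The claim follows by factoring the difference of squares.
\end{proof}

\begin{lemma}\label{lem:exact}
Equation \eqref{eq:fixed} has a solution $t^*$ with $\sum_iw_i(\rho_i^*-1)\le n/200$, where $\rho^*=\sqrt{1+(t^*)^2}$. For $z^*=g(t^*)-\gamma$, the step \eqref{eq:step} satisfies
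\begin{enumerate}
\item $x^{\new}\ge0.7x$ and $s^{\new}\ge0.7s$;
\item $x_i^{\new}s_i^{\new}\ge\mu/4$ for all $i$;
\item $\mu^{\new}\le0.98\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $0<\theta<1$, the map $t\mapsto\theta H(g(t)-\gamma)$ is a contraction in $\|\cdot\|_w$. Since $g,\gamma\ge0$, its fixed point satisfies $\|t\|_w^2\le\|g(t)\|_w^2+\|\gamma\|_w^2$. By Part 1 of Lemma~\ref{lem:g}, it follows that $2\sum_iw_i(\rho_i-1)\le n/100$. Let $t^*$ be a limit point of these fixed points as $\theta\to1$. In particular, $\rho_i^*\le n$.

Part 2 of Lemma~\ref{lem:g} gives $z_i^*-|t_i^*|\ge-1.2$, which proves Part 1. For the other parts, we drop the stars and write
\[
\pi_i:=\frac{x_i^{\new}s_i^{\new}}{x_is_i}=1+\frac{z_i}2+\frac{z_i^2-t_i^2}{16}.
\]
By Lemma~\ref{lem:g}, $-2.4(\rho_i-1)\le z_i^2-t_i^2\le\gamma_i^2$. Therefore,
\[
1-\frac{\gamma_i}2+0.3(\rho_i-1)\ \le\ \pi_i\ \le\ 1-\frac{\gamma_i}2+\frac{\rho_i-1}2+\frac1{1600}.
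\]
If $w_i<1/2$, the product $x_is_i$ does not decrease. Otherwise, the new product is at least $0.95\cdot\mu/2$. This proves Part 2. Finally, the coordinates with $w_i\ge1/2$ have total weight at least $n/2$, so
\[
\frac{\mu^{\new}}\mu=\frac1n\sum_iw_i\pi_i\le1-\frac1{40}+\frac1{400}+\frac1{1600}<0.98.\qedhere
\]
\end{proof}

\subsection{Convergence of the stochastic steps}

In this subsection, we suppose that \textsc{Initialize} has succeeded and that every call of \textsc{Large} returns the correct set. For the current vector $u$, define the exact quantities
\[
t=\sinh u,\qquad\rho=\cosh u,\qquad z=g(t)-\gamma,\qquad F=t-Hz.
\]
We extend the formulas for $r_i$ and $\wh F_i$ in Algorithm~\ref{alg:step} to all $i$. Then $\mathcal I=\{i:r_i\ge\lambda\}$. Let $\sinh u^*=t^*$. Our potential is
\[
\Phi=\sum_iw_i\phi_i,\qquad\phi_i=\cosh u_i-\cosh u_i^*-t_i^*(u_i-u_i^*).
\]

\begin{lemma}[Properties of the potential]\label{lem:potential}\leavevmode
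\begin{enumerate}
\item $\frac12(u_i-u_i^*)^2\le\phi_i\le(t_i-t_i^*)(u_i-u_i^*)$. Initially, $\Phi\le3n\log n$.
\item $\rho_i\le2\phi_i+21\rho_i^*$.
\item $\langle F,t-t^*\rangle_w\ge\frac12\|F\|_w^2+\frac\epsilon2\Phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Part 1.} The two inequalities follow from $\cosh''\ge1$ and convexity. At $u=0$, we use $|u_i^*|\le\log(2n)$ and $\sum_iw_i\rho_i^*\le2n$.

\textbf{Part 2.} Let $a=|u_i|-|u_i^*|$. If $a\le3$, then $\rho_i\le e^3\rho_i^*\le21\rho_i^*$. Otherwise, since $\rho_i^*\le2e^{-a}\rho_i$, we have $\phi_i\ge\rho_i-(1+a)\rho_i^*\ge\rho_i/2$.

\textbf{Part 3.} We have $(t-t^*)-F=H(g(t)-g(t^*))$. Taking norms and using Lemma~\ref{lem:formula} gives
\[
2\langle F,t-t^*\rangle_w\ge\|F\|_w^2+\|t-t^*\|_w^2-\|g(t)-g(t^*)\|_w^2.
\]
Now apply Part 3 of Lemma~\ref{lem:g}, and then Part 1.
\end{proof}

\begin{lemma}\label{lem:drift}
If $\Phi\le100n\log n$ before a step, then $\sum_iw_i\rho_i\le250n\log n$ and
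\[
\E[\Phi^{\new}]\le\Phi-\frac\epsilon{12\Lambda}\Phi-\frac1{18\Lambda}\|F\|_w^2+n^{-17}.
\]
\end{lemma}
\begin{proof}
The first claim follows from Part 2 of Lemma~\ref{lem:potential}. Since $|z_i|\le\rho_i$, \eqref{eq:norms} shows that $\|\rho\|_\infty$ and $\|Hz\|_\infty$ are at most $1000n\log n$. By \eqref{eq:norms} and \eqref{eq:Perror},
\[
\|h\wh z+y-Hz\|_\infty\le2\sqrt n\kappa+\kappa.
\]
Hence $\|\wh F-F\|_\infty\le n\kappa$ and $r_i\le\Lambda$. In particular, $i\in\mathcal I$ with probability exactly $r_i/\Lambda$.

Next, $|\wh t_i|\le r_i-2$ and $|y_i|\le r_i+1$. Since $|z_i|\le|t_i|+0.1$, we also have $|\wh z_i|\le r_i-1$. It follows that
\[
\rho_i\le r_i\quad\text{and}\quad|F_i|\le3r_i.
\]

Suppose first that each selected $u_i$ changes by exactly $\xi_i=-F_i/(6r_i)$. Since $|\xi_i|\le1/2$, the second derivative of $\phi_i$ is at most $2\rho_i$ along the move. So $\phi_i$ increases by at most $(t_i-t_i^*)\xi_i+\rho_i\xi_i^2$. By linearity of expectation, the expected change of $\Phi$ is at most
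\begin{align*}
\sum_i\frac{r_i}\Lambda w_i\big((t_i-t_i^*)\xi_i+\rho_i\xi_i^2\big)
&\le\frac1\Lambda\Big(-\frac16\langle F,t-t^*\rangle_w+\frac1{36}\|F\|_w^2\Big)\\
&\le-\frac1\Lambda\Big(\frac\epsilon{12}\Phi+\frac1{18}\|F\|_w^2\Big),
\end{align*}
where the first step uses $\rho_i\le r_i$ and the second uses Part 3 of Lemma~\ref{lem:potential}.

The actual change of $u_i$ differs from $\xi_i$ by at most $2n\kappa$. This affects $\Phi$ by at most $O(n\kappa)\sum_iw_i(\rho_i+\rho_i^*)\le n^3\kappa\le n^{-17}$.
\end{proof}

Let $\Phi_j$ and $F^{(j)}$ denote the values after $j$ steps. Let $\tau$ be the first $j$ with $\Phi_j>100n\log n$, or $\infty$ if there is none.

\begin{lemma}\label{lem:converge}
With probability at least $0.9$, we have $\tau>T$ and \textsc{LongStep} returns a balanced point with $\mu^{\new}\le0.99\mu$. Furthermore,
\[
\E\sum_{j<\min(\tau,T)}\|F^{(j)}\|_w^2=O(\Lambda n\log n).
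\]
\end{lemma}
\begin{proof}
Summing Lemma~\ref{lem:drift} up to the stopping time gives
\[
\E[\Phi_{\min(\tau,T)}]+\frac1{18\Lambda}\E\sum_{j<\min(\tau,T)}\|F^{(j)}\|_w^2\le3n\log n+1.
\]
This proves the second claim. By Markov's inequality, it also gives $\Pr[\tau\le T]\le0.04$.

Since $\Phi\ge0$, the same lemma gives
$\E[\Phi_{j+1}1_{\tau>j+1}]\le(1-\frac\epsilon{12\Lambda})\E[\Phi_j1_{\tau>j}]+n^{-17}$.
By the choice of $T$, and since $T\le n^2$, we get $\E[\Phi_T1_{\tau>T}]\le2n^{-15}$. Thus $\tau>T$ and $\Phi_T\le n^{-14}$ with probability at least $0.9$.

In this event, Lemma~\ref{lem:potential} gives $\|u-u^*\|_\infty\le3n^{-7}$. As $\rho_i^*\le n$, it follows that $\|\wh z-z^*\|_\infty\le n^{-5}$, and hence $\|H(\wh z-z^*)\|_\infty\le n^{-4}$. The use of $\wt P$ and the final rounding change $x^{\new}$ and $s^{\new}=Mx^{\new}+q$ by only $2^{O(L)-\ell}$, while $x_i,s_i\ge2^{-O(L)}$. By Part 1 of Lemma~\ref{lem:exact}, every coordinate of $x^{\new}$ and $s^{\new}$ is therefore within a factor $1\pm n^{-3}$ of its value in the exact step. Parts 2 and 3 now give $\mu^{\new}\le0.99\mu$ and $x_i^{\new}s_i^{\new}\ge0.99\mu/4\ge\mu^{\new}/4$.
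\end{proof}

\subsection{Cost of a long step}

\begin{lemma}\label{lem:cost}
Let $k$ be the order of $K$. There is a budget of $\wt O(nkL)$ bit operations, not counting \textsc{Initialize}, within which \textsc{LongStep} returns a balanced point with $\mu^{\new}\le0.99\mu$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Condition on the success of \textsc{Initialize}. Consider the run in which every call of \textsc{Large} is answered correctly and is charged the time bound in Theorem~\ref{thm:ds}. We keep the numbers $|\wh t_i|$ in a search tree, and count cost in units of $\wt O(kL)$ bit operations. Before time $\tau$, processing one coordinate takes one unit, since the elementary functions are evaluated to only $O(\log n)$ bits.

A step with threshold $\lambda$ costs $O(1+(n+\|\wh t\|_1+\|y\|_1)/\lambda)$ units. Before time $\tau$, we have $\|\wh t\|_1+\|\wh z\|_1=O(n\log n)$, and so
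\[
\|y\|_1\le\|\wh t\|_1+\|\wh z\|_1+\|\wh F\|_1=O(n\log n+\|F\|_w^2).
\]
Since $\E[1/\lambda]=O(\log n/\Lambda)$, the step costs $O((1+\|F\|_w^2/\Lambda)\log n)$ units in expectation. By Lemma~\ref{lem:converge}, the expected total up to time $\min(\tau,T)$ is $O(n\log^4n)$ units. Loading $\wh z$ and reading the output add $O(n)$ units. We take ten times this bound as the budget, so it is exceeded before time $\tau$ with probability at most $0.1$.

This run does not depend on the sketch inside the data structure. So, with probability at least $0.99$, the actual data structure agrees with it up to time $\min(\tau,T)$ and meets the time bounds. The success probability is at least $\frac23(0.9-0.1-0.01)>\frac12$.
\end{proof}

\subsection{Main result}\label{sec:mainproof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:reduction} and Corollary~\ref{cor:qp}]
We apply Lemma~\ref{lem:penalty} and run \textsc{Main}. Since $B1_n=0$, the initial point $x=a1_n$ has $s=a1_n+q$. All products $x_is_i$ lie in $[a^2/2,3a^2/2]$, so this point is balanced and $x^\top s\le2^{O(L)}$. Each new point is tested in exact arithmetic before it is accepted. Hence Assumption~\ref{ass} always holds, and $O(L)$ points are accepted. By Lemma~\ref{lem:cost}, the expected number of calls of \textsc{LongStep} is $O(L)$.

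The vector $s\ge0$ is the gradient of the convex objective in \eqref{eq:qp}. For any $x'\ge0$, the final point has $s^\top(x'-x)\ge-x^\top s\ge-1$. So it solves \eqref{eq:qp} within additive error $1$, and Lemma~\ref{lem:penalty} gives the required output.

For Theorem~\ref{thm:main}, we use choice (a) in Lemma~\ref{lem:formula}, so that $k=d$. The matrices $Y,K,Z$ are never formed. Each of them, and its transpose, can be applied to an $O(L)$-bit vector in $\wt O((\nnz(A)+n)L)$ bit operations. By Theorem~\ref{thm:ds} and Lemma~\ref{lem:cost}, one call costs $\wt O(d(\nnz(A)+n)L)$. For Corollary~\ref{cor:qp}, the argument is the same, with $k=O(n)$ and with $\nnz(A)+\nnz(Q)$ in place of $\nnz(A)$.

For Theorem~\ref{thm:reduction}, we use choice (b), so that $k=O(n)$. Now $K$ can be written down in $\wt O(n^2L)$ bit operations, and $Y$ and $Z$ have $O(n)$ nonzero entries. By Theorem~\ref{thm:ds} and Lemma~\ref{lem:cost}, one call costs $\wt O(1)$ linear systems and $\wt O(n^2L)$ bit operations.
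\end{proof}

\section{Solution Maintenance}

It remains to construct the data structure.

\begin{theorem}[Solution maintenance]\label{thm:ds}
Let $k\le2n$, and let $\ell$ be an integer with $2^\ell\ge4n$. Let $Y\in\R^{n\times k}$, $K\in\R^{k\times k}$ and $Z\in\R^{k\times n}$ have entries in $\mathcal D=2^{-\ell}\Z\cap[-2^\ell,2^\ell]$, and suppose $\|K^{-1}\|_2\le2^\ell$. With probability at least $2/3$, \textsc{Initialize} succeeds in fixing a rational matrix $\wt P$ with $\|\wt P-YK^{-1}Z\|_2\le2^{-\ell}$. The data structure then maintains $y=\wt Pz$ for a vector $z\in\mathcal D^n$, initially zero, under the following operations:
\begin{enumerate}
\item $\textsc{Update}(i,a)$: Set $z_i=a$, in $\wt O(k\ell)$ bit operations.
\item $\textsc{Query}(i)$: Output $y_i$ exactly, in $\wt O(k\ell)$ bit operations.
\item $\textsc{Large}(\lambda)$, for positive $\lambda\in\mathcal D$: Output $\{i:|y_i|\ge\lambda\}$, in $\wt O(k\ell(1+\|y\|_1/\lambda))$ bit operations.
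\end{enumerate}
The third operation uses a random sketch that is independent of $\wt P$. For a sequence of operations that is independent of the sketch and has at most $n^2$ calls of \textsc{Large}, all its guarantees hold with probability at least $0.99$.

\textsc{Initialize} uses $\wt O(1)$ exact solutions of integer linear systems of order $k$ with $O(\ell)$-bit entries, $\wt O(1)$ products of $Y$ and $Z^\top$ with vectors of $O(k\ell)$-bit integers, and $\wt O(nk\ell)$ other bit operations. If $Y,K,Z$ and their transposes can be applied to an $O(\ell)$-bit vector in $\mathcal T$ bit operations, then its total cost is $\wt O(k\mathcal T+nk\ell)$.
\end{theorem}

In this section, $\wt O$ hides powers of $\log(n\ell)$.

\subsection{Proof outline}

Until Section~\ref{sec:dsproof}, let $K$ be an \emph{integer} matrix of order $k$, with entries of magnitude at most $2^\ell$ and $\|K^{-1}\|_2\le2^\ell$. Assume $\ell\ge10$ and $2k\le2^\ell$. Define
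\begin{equation}\label{eq:N}
N=2^{12\ell}K+2^\ell(\Omega+D)+I,
\end{equation}
where $\Omega_{ij}=\omega_{i-j}$ is Toeplitz and $D$ is diagonal. The $2k-1$ numbers $\omega_j$ and the $k$ numbers $D_{ii}$ are independent and uniform in $\{0,\dots,2^{6\ell}-1\}$.

We have $\|N-2^{12\ell}K\|_2\le2^{8\ell+1}$, so $\|2^{-12\ell}K^{-1}N-I\|_2\le2^{1-3\ell}$. The Neumann series gives
\begin{equation}\label{eq:Ninv}
\|2^{12\ell}N^{-1}-K^{-1}\|_2\le2^{-\ell},\qquad\|N^{-1}\|_2\le2^{-10\ell}.
\end{equation}
The entries of $N$ have magnitude at most $2^{13\ell+1}$, so its minors have magnitude at most $2^{15k\ell}$. Since $N\equiv I\pmod2$, every principal minor is odd. In particular, it is nonzero and has at most $15k\ell$ prime factors.

We first show how to solve systems in $N$ exactly. Then we bound the rank of $N$ modulo every prime, and use this to represent $N^{-1}$.

\subsection{Solving a system exactly}

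\begin{lemma}\label{lem:lift}
For $a\in\{0,1\}^k$, the vector $N^{-1}a$ can be computed exactly with $33k$ products of $K$ with $\ell$-bit vectors and $\wt O(k^2\ell)$ other bit operations. The same holds for the transposes.
\end{lemma}
\begin{proof}
Let $r_0=a$. For $j=0,\dots,33k-1$, set
\[
v_j=r_j\bmod2^\ell,\qquad r_{j+1}=(r_j-Nv_j)/2^\ell.
\]
The division is exact because $N\equiv I\pmod{2^\ell}$. By induction, $\|r_j\|_\infty\le2^{15\ell}$. The product $\Omega v_j$ is a convolution, and it reduces to one multiplication of $O(k\ell)$-bit integers. So each iteration takes one product with $K$ and $\wt O(k\ell)$ bit operations.

Telescoping gives $N\sum_j2^{j\ell}v_j\equiv a\pmod{2^{33k\ell}}$. By Cramer's rule, each coordinate of $N^{-1}a$ has an odd denominator, and its numerator and denominator have magnitude at most $2^{16k\ell}$. Fact~\ref{fact:integer} recovers it in $\wt O(k\ell)$ bit operations.
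\end{proof}

\subsection{Bounding the rank modulo every prime}

\begin{lemma}\label{lem:rank}
With probability at least $0.72$, the matrix $N$ has rank at least $k-1$ modulo every prime.
\end{lemma}
\begin{proof}
Modulo $2$, the matrix is the identity. We handle the small odd primes using $\Omega$, and the large ones using $D$.

\textbf{Case 1: $3\le p\le2^{4\ell}$.} Fix $D$ and a nonzero $v\in\mathbb F_p^k$. Let $j$ be the first index with $v_j\ne0$. The coordinate $(\Omega v)_i$ contains $\omega_{i-j}$ with a nonzero coefficient, and otherwise only $\omega$'s of smaller index. So the linear map $(\omega_{1-k},\dots,\omega_{k-1})\mapsto\Omega v$ is onto $\mathbb F_p^k$.

Each vector of residues of the $\omega$'s has probability at most
\[
(1/p+2^{-6\ell})^{2k-1}\le p^{-(2k-1)}\exp(2k\cdot2^{-2\ell})\le1.1\,p^{-(2k-1)}.
\]
Since $2^\ell$ is invertible modulo $p$, we get $\Pr[Nv=0]\le1.1\,p^{-k}$. Thus the expected number of nonzero kernel vectors is at most $1.1$. A kernel of dimension two or more has at least $p^2-1$ of them. The probability that this happens for some prime in this range is at most
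\[
\sum_{j\ge1}\frac{1.1}{(2j+1)^2-1}=0.275.
\]

\textbf{Case 2: $p>2^{4\ell}$.} Fix $\Omega$, and reveal $D_{11},D_{22},\dots$ in order. Let $N_i$ be the leading $i\times i$ block of $N$. Modulo $p$, the nullity of $N_i$ exceeds that of $N_{i-1}$ by at most one, with equality exactly when the two blocks have the same rank. In that case
\[
N_i=\begin{bmatrix}N_{i-1}&N_{i-1}v\\v'^\top N_{i-1}&v'^\top N_{i-1}v\end{bmatrix}
\]
for some $v,v'$. The corner entry depends only on $N_{i-1}v$ and $v'^\top N_{i-1}$, which are already fixed. So the nullity increases for at most one residue of $D_{ii}$, and this has conditional probability at most $1/p+2^{-6\ell}\le2^{1-4\ell}$.

If the nullity first reaches two at step $i$, then $p$ divides $\det N_{i-1}$. At most $15k\ell$ primes do so, and they are known before $D_{ii}$ is revealed. Hence the failure probability in this case is at most $k\cdot15k\ell\cdot2^{1-4\ell}\le0.001$.
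\end{proof}

\subsection{Representing the inverse}

\begin{lemma}\label{lem:rep}
Let $\nu=\Theta(\log(k\ell))$, with a large enough constant. With $2\nu$ exact solutions of systems in $N$ or $N^\top$ and $\wt O(k^2\ell)$ other bit operations, we can compute, with probability at least $2/3$, the integer $\Delta=|\det N|$ and matrices $V,W\in\{0,\dots,\Delta-1\}^{k\times\nu}$ such that
\[
N^{-1}-VW^\top/\Delta\in\Z^{k\times k}.
\]
\end{lemma}
\begin{proof}
Suppose that the conclusion of Lemma~\ref{lem:rank} holds. Let $\Gamma=\Delta N^{-1}$, which is the adjugate of $N$ up to sign. Draw independent uniform vectors $a_j,b_j\in\{0,1\}^k$ for $j\le\nu$, and let $e_j=b_j^\top\Gamma a_j$.

Modulo each prime $p$ dividing $\Delta$, the matrix $\Gamma$ is nonzero, because $N$ has rank $k-1$. A nonzero linear form is nonzero on at least half of $\{0,1\}^k$. Applying this twice shows that $p\nmid e_j$ with probability at least $1/4$. Therefore,
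\[
\gcd(\Delta,e_1,\dots,e_\nu)=1,
\]
except with probability $15k\ell(3/4)^\nu\le0.01$. Assume that this holds.

We solve for all $N^{-1}a_j$ and $N^{-\top}b_j$. The least common denominator of the entries of the $N^{-1}a_j$ divides $\Delta$. It is also a common denominator of the numbers $e_j/\Delta$, so it equals $\Delta$. We thus obtain $\Delta$, $\Gamma a_j$, $\Gamma^\top b_j$ and $e_j$. The extended gcd gives integers $\alpha_j$ with $\sum_j\alpha_je_j\equiv1\pmod\Delta$.

Every entry of $e_j\Gamma-(\Gamma a_j)(b_j^\top\Gamma)$ is an integer combination of $2\times2$ minors of $\Gamma$. By Fact~\ref{fact:jacobi}, it is divisible by $\Delta$. Hence
\[
\Gamma\equiv\sum_j\alpha_je_j\Gamma\equiv\sum_j(\Gamma a_j)(\alpha_j\Gamma^\top b_j)^\top\pmod\Delta.
\]
We take $\Gamma a_j$ and $\alpha_j\Gamma^\top b_j$, reduced modulo $\Delta$, as the columns of $V$ and $W$. This uses $\wt O(k)$ operations on $O(k\ell)$-bit integers. The success probability is at least $0.72-0.01>2/3$.
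\end{proof}

\subsection{Proof of Theorem~\ref{thm:ds}}\label{sec:dsproof}

\begin{proof}
Let $Y_0,K_0,Z_0,z_0$ be $2^\ell$ times $Y,K,Z,z$. These are integral, and $\|Y_0\|_2,\|Z_0\|_2,\|z_0\|_2\le2^{3\ell}$. We apply \eqref{eq:N} and Lemma~\ref{lem:rep} to $K_0$, with $10\ell$ in place of $\ell$, and define
\[
\wt P=2^{119\ell}\,Y_0N^{-1}Z_0.
\]
Since $YK^{-1}Z=2^{-\ell}Y_0K_0^{-1}Z_0$, the first bound in \eqref{eq:Ninv} gives $\|\wt P-YK^{-1}Z\|_2\le2^{-5\ell}$.

\textbf{Initialization.} We compute the $n\times\nu$ matrices $\overline V=Y_0V$ and $\overline W=Z_0^\top W$ modulo $\Delta$. We draw a sign matrix $\Pi$ as in Fact~\ref{fact:jl}, and build a balanced binary tree on $\{1,\dots,n\}$. For each node, with set of leaves $\mathcal J$, we store $\Pi_{\mathcal J}\overline V_{\mathcal J}\bmod\Delta$. Here $\Pi_{\mathcal J}$ consists of the columns in $\mathcal J$ and $\overline V_{\mathcal J}$ of the rows in $\mathcal J$. The matrix at a node is the sum of those at its children, so the tree costs $\wt O(nk\ell)$ bit operations.

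This gives the first description of the cost. For the second, we solve the systems by Lemma~\ref{lem:lift}. To multiply $Y_0$ or $Z_0^\top$ by a vector of $O(k\ell)$-bit integers, we split it into $O(k)$ vectors of $\ell$-bit digits. The total is $\wt O(k\mathcal T+nk\ell)$.

\textbf{Update and query.} We maintain $z$ and $\sigma=\overline W^\top z_0\bmod\Delta$. An update adds a multiple of one row of $\overline W$ to $\sigma$. Let
\[
y_0=Y_0N^{-1}Z_0z_0=2^{-118\ell}y.
\]
By Lemma~\ref{lem:rep}, $y_0\equiv\overline V\sigma/\Delta\pmod1$. By the second bound in \eqref{eq:Ninv},
\[
\|y_0\|_1\le\sqrt n\cdot2^{9\ell}\cdot2^{-100\ell}<1/2.
\]
So, for every $f\in\{-1,0,1\}^n$, the number $f^\top y_0$ is the unique number in $(-1/2,1/2)$ that is congruent to $(f^\top\overline V)\sigma/\Delta$ modulo $1$. We have stored $f^\top\overline V$ for every coordinate vector $f$, and for every row of every $\Pi_{\mathcal J}$. Hence we can compute any $y_i$ or $\Pi_{\mathcal J}y_{\mathcal J}$ exactly, using $\wt O(1)$ operations on $O(k\ell)$-bit integers.

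\textbf{Finding large coordinates.} Starting at the root, we expand a node if the estimate of $\|y_{\mathcal J}\|_2$ from Fact~\ref{fact:jl} is at least $\lambda/2$. At a leaf, we test $|y_i|\ge\lambda$ exactly. By a union bound over $n^2$ calls and $2n$ nodes, all estimates are within a factor $2$ with probability at least $0.99$. In that event, every ancestor of a large coordinate is expanded. Moreover, every expanded node has $\|y_{\mathcal J}\|_1\ge\|y_{\mathcal J}\|_2\ge\lambda/4$. So at most $4\|y\|_1/\lambda$ nodes are expanded on each level.
\end{proof}

\appendix
\section{Appendix}

\begin{lemma}\label{lem:penalty}
Let $\psi(x)=\frac12x^\top Qx+c^\top x$, under the assumptions of Corollary~\ref{cor:qp}. The case $Q=0$ is that of Theorem~\ref{thm:main}. Define
\[
\beta_1=\lceil4R^2/\delta\rceil,\qquad\beta=8\beta_1^2n^2U^2,\qquad\beta_2=\beta^4,\qquad J=\begin{bmatrix}I&-1_n\end{bmatrix}.
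\]
For $\overline x=(x,x_0)\in\R^{n+1}$, let
\[
\Psi(\overline x)=\tfrac12\|\overline x\|_2^2+\beta_1\psi(J\overline x)+\beta_2\big(x_0+\tfrac12\|AJ\overline x-b\|_2^2\big).
\]
\begin{enumerate}
\item Up to an additive constant, $\Psi$ has the form \eqref{eq:qp}. We may take $B=J$ and $C=J^\top(\beta_1Q+\beta_2A^\top A)$. If $Q=0$, we take $B=AJ$ and $C=\beta_2B^\top$ instead.
\item If $\overline x\ge0$ minimizes $\Psi$ over the nonnegative orthant within additive error $1$, then $\psi(x)\le\OPT+\delta$ and $\|Ax-b\|_1\le\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Part 1.} We may assume that $U$ is an integer. The claim follows by expanding $\Psi$, since $J1_{n+1}=0$ and $\beta_2=2^{O(L)}$.

\textbf{Part 2.} Comparing with $(x^*,0)$, for an optimal $x^*$ of norm at most $R$, gives $\Psi(\overline x)\le\beta_1\OPT+2R^2$. Let $v=J\overline x=x-x_01_n$. Dropping the nonnegative terms of $\Psi$ gives $\psi(v)\le\OPT+\delta/2$.

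Next, $\OPT\le2nUR^2$ and $\|J^\top c\|_2\le2nU$. Hence
\[
\beta_1\psi(v)\ge\beta_1c^\top J\overline x\ge-\tfrac14\|\overline x\|_2^2-4\beta_1^2n^2U^2.
\]
Substituting this into the bound on $\Psi(\overline x)$ gives
\[
\tfrac14\|\overline x\|_2^2+\beta_2\big(x_0+\tfrac12\|Av-b\|_2^2\big)\le\beta.
\]
So $\|x\|_2\le2\sqrt\beta$, $x_0\le\beta^{-3}$ and $\|Av-b\|_2^2\le2\beta^{-3}$. Using convexity and $\beta\ge128n^2U^2/\delta^2$, we conclude that
\begin{align*}
\psi(x)&\le\psi(v)+x_01_n^\top(Qx+c)\le\psi(v)+3n^2U\beta^{-5/2}\le\OPT+\delta,\\
\|Ax-b\|_1&\le\sqrt n\|Av-b\|_2+n^2Ux_0\le2/\beta\le\delta.\qedhere
\end{align*}
\end{proof}

\end{document}
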